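# A Short Proof of the Contraction Estimate for the Advanced Step Real-Time Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nurkanović et al. (2020) bounded the numerical error of the Advanced Step Real-Time Iteration (AS-RTI) in the presence of active-set changes. We give a short, self-contained proof of their contraction estimate, with the same coefficients. The setting is theirs: strongly regular solutions with uniform sensitivity constants, locally Q-linearly convergent algorithms, a start inside the region of convergence, and small parameter changes. The proof follows the error before each step and keeps the convergence rate as one scalar function. This removes the need for the auxiliary contraction and boundedness results used before. Scalar examples show that the estimate can be attained, and that it can fail without the conventions that we make explicit.

*Keywords:* nonlinear model predictive control, real-time iteration, generalized equations, error bounds

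## 1. INTRODUCTION

Nonlinear Model Predictive Control (NMPC) obtains each control input from an optimal control problem whose parameter is the current state $x\in X$. After discretization, this problem is a nonlinear program

$$
P(x):\qquad \min_w\ f(w)\quad \text{s.t.}\quad g(w)+\hat Mx=0,\quad w\in\Omega. \tag{1}
$$

Here $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^{n_g}$ are of class $C^2$, $\hat M$ is a matrix, and $\Omega\subseteq\mathbb R^n$ is nonempty, closed and convex.

There is often no time to solve (1) accurately, so real-time methods follow its solution with a few steps per sample. The Real-Time Iteration (Diehl, 2001) takes one step. The Advanced Step Controller (Zavala and Biegler, 2009) solves the problem ahead of time for a predicted state. The AS-RTI (Nurkanović et al., 2019) takes a few steps for the predicted state and one for the measured state.

The main error bound for the AS-RTI under active-set changes is Theorem 9 of Nurkanović et al. (2020), which we call the *original paper*. Its proof quotes three results. The first is Lipschitz continuity of the solution (Robinson, 1980; Tran-Dinh et al., 2012). The second is a five-term estimate for one real-time step, and the third is a boundedness theorem whose radius solves a quadratic equation (both from Zanelli et al., 2019). The proof applies the five-term estimate twice, compares the inner rates by induction, and substitutes the resulting bounds into each other. A further lemma keeps the errors small at all sampling times.

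The shortest later treatment known to us is that of Frey et al. (2024). It is written for Newton-type steps with a fixed active set, and it refers to the literature for inequalities. It still quotes the five-term estimate (their Theorem 6). Its bounds for the inner iterations assume that the warm start lies in the region of convergence of the predicted problem.

### 1.1 Contributions and Outline

Our proof makes two simplifications. (1) It bounds the error *before* each step. A single induction then covers inner and outer steps alike, under a condition that is linear in the admissible parameter change. This replaces both boundedness results and proves the warm-start property assumed by Frey et al. (2024). (2) It expands the convergence rate only at the end, so the five-term estimate is not needed. The coefficients of the theorem come from one identity. Apart from elementary calculus, the only result we quote is Banach's fixed-point theorem.

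The contribution is this arrangement, and the individual tools are known. Scalar majorants go back to Kantorovich, see (Ortega, 1968). The triangle inequality for a warm start appears in (Liao-McPherson et al., 2020, Lemma 1) and (Zanelli et al., 2021, Lemma 11). The geometric bound for the inner steps is in the original paper and in (Frey et al., 2024). The proof of Lemma 3 is Robinson's argument, specialized to a parameter that enters linearly.

Section 2 states the algorithm, and Section 3 treats regularity and local convergence. Section 4 proves the estimate and compares its hypotheses with the original ones. Section 5 gives the examples.

## 2. THE ADVANCED STEP REAL-TIME ITERATION

The scheme uses two algorithms for (1), called *inner* and *outer*, which may coincide. Let $z^k$ be the primal-dual iterate computed for the state $x^k$.

**Algorithm 1: One sampling interval of the AS-RTI**

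*Preparation phase,* given $z^k$ and a prediction $\tilde x^{k+1}$:

1. Apply one inner step for $P(\tilde x^{k+1})$ to $z^k$, and call the result $\tilde z_0^{k+1}$.
2. Apply $j\ge0$ further inner steps for the same problem, giving $\tilde z_1^{k+1},\dots,\tilde z_j^{k+1}$.

*Feedback phase,* given $x^{k+1}$:

3. Apply one outer step for $P(x^{k+1})$ to $\tilde z_j^{k+1}$, and call the result $z^{k+1}$.

The inner steps are counted as in Eqs. (22) and (23) of the original paper. We abbreviate the two parameter changes by

$$
d^k:=\|\tilde x^{k+1}-x^k\|,\qquad p^k:=\|x^{k+1}-\tilde x^{k+1}\|.
$$

## 3. REGULARITY AND LOCAL CONVERGENCE

This section provides the two inequalities on which the proof rests. Norms are Euclidean, and $\mathcal B(a,r)$ is the closed ball with center $a$ and radius $r$.

Let $z=(w,\lambda)$, $K=\Omega\times\mathbb R^{n_g}$, $F(z)=(\nabla f(w)+\nabla g(w)\lambda,\ g(w))$ and $Mx=(0,\hat Mx)$. Then $F$ is of class $C^1$. The Karush–Kuhn–Tucker (KKT) conditions of (1) form the generalized equation

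$$
F(z)+Mx+\mathcal N_K(z)\ni0, \tag{2}
$$

where $\mathcal N_K$ is the normal cone of $K$. We write $\bar Z(x)$ for its solution set.

**Definition 1.** (Strong Regularity (Robinson, 1980)). Equation (2) is strongly regular at $\bar z\in\bar Z(x)$ if there are $\bar r_\delta,\bar r_z,\sigma>0$ with the following property. For each $\delta\in\mathcal B(0,\bar r_\delta)$, the inclusion

$$
F(\bar z)+F'(\bar z)\Delta+Mx+\mathcal N_K(\bar z+\Delta)\ni\delta \tag{3}
$$

has exactly one solution $\Delta=S(\delta)$ in $\mathcal B(0,\bar r_z)$, and $S$ is $\sigma$-Lipschitz. In particular, $S(0)=0$.

**Assumption 2.** For every $x\in X$, equation (2) has a solution and is strongly regular at its solutions.

**Lemma 3.** (Robinson, 1980). Let (2) be strongly regular at $\bar z\in\bar Z(x)$. Then there are $\gamma,\tilde r_x,\tilde r_z>0$ such that, for each $y\in\mathcal B(x,\tilde r_x)$, exactly one point $\bar z(y)$ of $\bar Z(y)$ lies in $\mathcal B(\bar z,\tilde r_z)$, and

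$$
\|\bar z(y)-\bar z(y')\|\le\gamma\|y-y'\|\qquad\forall y,y'\in\mathcal B(x,\tilde r_x). \tag{4}
$$

**Proof:** Put $\rho(\Delta):=F(\bar z+\Delta)-F(\bar z)-F'(\bar z)\Delta$. Then $\bar z+\Delta\in\bar Z(y)$ if and only if $\Delta$ solves (3) with the right-hand side $\delta(y,\Delta):=M(x-y)-\rho(\Delta)$.

Since $\rho'$ is continuous and $\rho'(0)=0$, there is a positive $\tilde r_z\le\min(\bar r_z,\sigma\bar r_\delta)$ such that $\rho$ is $\frac1{2\sigma}$-Lipschitz on $\mathcal B(0,\tilde r_z)$. Take a positive $\gamma\ge2\sigma\|M\|$ and set $\tilde r_x:=\tilde r_z/\gamma$. On $\mathcal B(x,\tilde r_x)\times\mathcal B(0,\tilde r_z)$ we have

$$
\sigma\|\delta(y,\Delta)-\delta(y',\Delta')\|\le\tfrac12\big(\gamma\|y-y'\|+\|\Delta-\Delta'\|\big). \tag{5}
$$

The choice $(y',\Delta')=(x,0)$ gives $\sigma\|\delta(y,\Delta)\|\le\tilde r_z\le\sigma\bar r_\delta$. So $\Delta\mapsto S(\delta(y,\Delta))$ is defined on $\mathcal B(0,\tilde r_z)$, maps this ball into itself, and is $\frac12$-Lipschitz. By Banach's theorem, such a map has exactly one fixed point. Its fixed points are precisely the $\Delta$ in the ball with $\bar z+\Delta\in\bar Z(y)$. For the fixed points belonging to $y$ and $y'$, the left side of (5) is at least $\|\Delta-\Delta'\|$, which gives (4). □

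We fix a solution $\bar z(x^0)\in\bar Z(x^0)$. Whenever the parameter moves, the next *tracked solution* is the one that Lemma 3 attaches to the previous one. As in the original paper, one set of constants is used throughout. Thus $\gamma,\tilde r_x,\tilde r_z$ denote any constants for which the conclusion of Lemma 3 holds at all tracked solutions. They need not be those constructed above. The numerical errors are

$$
e^k:=z^k-\bar z(x^k),\qquad \tilde e_i^{k+1}:=\tilde z_i^{k+1}-\bar z(\tilde x^{k+1}).
$$

**Assumption 4.** (Q-linear Convergence). There is a radius $\hat r_z>0$, and each algorithm has constants $0\le\kappa<1$ and $\omega\ge0$, with the following property. For $x\in X$, $\bar z\in\bar Z(x)$ and $z\in\mathcal B(\bar z,\hat r_z)$, one step for $P(x)$ takes $z$ to a point $z^+$ with

$$
\|z^+-\bar z\|\le\varphi(\|z-\bar z\|),\qquad \varphi(t):=\Big(\kappa+\frac\omega2t\Big)t. \tag{6}
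$$

The function $\varphi$ is nondecreasing on $[0,\infty)$. Superscripts "in" and "out" name the algorithm, and a condition without a superscript is required for both. Assumptions 2 and 4 will be used only at the tracked solutions.

## 4. CONTRACTION PROPERTIES

### 4.1 The Contraction Estimate

The last two assumptions are stated in terms of one radius $R$, which will bound the error before every step. Section 4.2 derives them from the original hypotheses.

**Assumption 5.** (Initialization). The radius $R\in(0,\hat r_z]$ satisfies $\kappa+\frac\omega2R<1$ and

$$
\|e^0\|+\gamma d^0\le R. \tag{7}
$$

**Assumption 6.** (Predicted Parameter). For all $k\ge0$ we have $x^k,\tilde x^{k+1}\in X$ and $d^k,p^k\le r_x^s$, where $0<r_x^s\le\tilde r_x$ and

$$
\varphi(R)+\gamma r_x^s\le R. \tag{8}
$$

Such a radius $r_x^s$ exists because $\varphi(R)<R$.

**Theorem 7.** Let Assumptions 2, 4, 5 and 6 hold, with uniform constants in Lemma 3. Then, for all $j\ge0$ and $k\ge0$, the errors of Algorithm 1 satisfy

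$$
\|e^{k+1}\|\le R-\gamma r_x^s \tag{9}
$$

and

$$
\|e^{k+1}\|\le(\tilde\alpha_0^{k+1})^j\big[\nu^k\|e^k\|+\zeta^kd^k\big]+\eta^kp^k. \tag{10}
$$

Here $c_1:=\omega\gamma$, $c_2:=\omega/2$, $c_3:=\kappa\gamma$ and $c_4:=\omega\gamma^2/2$ for each algorithm, and

$$
\begin{aligned}
\tilde\alpha_0^{k+1}&:=\kappa^{\rm in}+c_2^{\rm in}\|\tilde e_0^{k+1}\|,\\
\hat\nu^k&:=\kappa^{\rm out}+c_1^{\rm out}p^k+c_2^{\rm out}(\tilde\alpha_0^{k+1})^j\|\tilde e_0^{k+1}\|,\\
\nu^k&:=\hat\nu^k\big(\kappa^{\rm in}+c_1^{\rm in}d^k+c_2^{\rm in}\|e^k\|\big),\\
\zeta^k&:=\hat\nu^k\big(c_3^{\rm in}+c_4^{\rm in}d^k\big),\\
\eta^k&:=c_3^{\rm out}+c_4^{\rm out}p^k.
\end{aligned}
$$

**Proof:** We claim that every step, inner or outer, starts within distance $R$ of the tracked solution of the problem to which it is applied. For the very first step this follows from (4) and (7). If it holds for some step, that step ends within $\varphi(R)$ of its solution. By (4), the solution moves by at most $\gamma r_x^s$ before the next step, so (8) gives the claim for the next step. Hence (6) applies to every step, and (9) holds.

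Fix $k$. We have

$$
\|\tilde e_0^{k+1}\|\le\varphi^{\rm in}(\|e^k\|+\gamma d^k), \tag{11a}
$$

$$
\|\tilde e_j^{k+1}\|\le(\tilde\alpha_0^{k+1})^j\|\tilde e_0^{k+1}\|=:b, \tag{11b}
$$

$$
\|e^{k+1}\|\le\varphi^{\rm out}(b+\gamma p^k). \tag{11c}
$$

Indeed, (11a) combines (6), (4) and the triangle inequality. Since $\varphi^{\rm in}(t)\le t$ on $[0,R]$, the norms $\|\tilde e_i^{k+1}\|$ do not increase with $i$. Each factor $\kappa^{\rm in}+c_2^{\rm in}\|\tilde e_i^{k+1}\|$ in (6) is therefore at most $\tilde\alpha_0^{k+1}$, which gives (11b). Then (11c) follows in the same way as (11a).

Expanding the square in $\varphi$ gives the identity

$$
\varphi(t+\gamma d)=(\kappa+c_1d+c_2t)\,t+(c_3+c_4d)\,d. \tag{12}
$$

By (12), inequality (11c) reads $\|e^{k+1}\|\le\hat\nu^kb+\eta^kp^k$. Likewise, (11a) multiplied by $\hat\nu^k$ reads $\hat\nu^k\|\tilde e_0^{k+1}\|\le\nu^k\|e^k\|+\zeta^kd^k$. With the definition of $b$, these two inequalities give (10). □

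### 4.2 Relation to the Original Statement

Inequality (10) and its coefficients are Eqs. (17)–(21) of the original paper. We now check that Theorem 7 covers the setting of that paper. Nothing in this subsection is used in the proof above.

*Radii.* The original paper takes radii $r_z$ and $r_x^s$ from its Theorem 6, which requires $\|e^0\|\le r_z$. These radii must make (4) and (6) applicable after a parameter change, cf. (Zanelli et al., 2021, proof of Lemma 11). They must also keep the five-term bound, which is the right side of (12), at most $r_z$. This means

$$
r_x^s\le\tilde r_x,\qquad r_z+\gamma r_x^s\le\hat r_z,\qquad \varphi(r_z+\gamma r_x^s)\le r_z. \tag{13}
$$

Eq. (14) of the original paper solves the last condition for the parameter radius. (The factor $\kappa-1-c_2r_z$ under its root should read $\kappa-1+c_2r_z$.)

Given (13) and $\|e^0\|\le r_z$, Assumption 5 and (8) hold with $R:=r_z+\gamma r_x^s$. The bounds on $d^k$ and $p^k$ are the original Assumption 8. So (10) gives the original Theorem 9 with no loss in the radii. Moreover, (9) becomes $\|e^{k+1}\|\le r_z$, which is the original Lemma 10.

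*Initial point.* The original Assumption 7 asks only for $\|e^0\|\le\hat r_z<2(1-\kappa)/\omega$. If $\|e^0\|<\hat r_z$, Theorem 7 applies with $R=\hat r_z$ and all sufficiently small $r_x^s$. In the boundary case $\|e^0\|=\hat r_z$ it applies only if $d^0=0$. Otherwise (10) can be false, as Section 5 shows.

*Uniformity.* The original statement presupposes uniform constants, since its $c_i$ and $r_x^s$ do not depend on $k$. Our proof also works without them, because it uses (4) for one parameter change at a time. In that case, impose (7) and Assumption 6 with the $\gamma$ and $\tilde r_x$ of the solution from which each change starts. Then (10) holds with $c_i^{\rm in}$ formed at $\bar z(x^k)$ and $c_i^{\rm out}$ formed at $\bar z(\tilde x^{k+1})$.

## 5. SCALAR EXAMPLES

Take $f=0$, $g(w)=w$, $\hat M=-1$ and $\Omega=X=\mathbb R$. Then (2) is strongly regular at $\bar z(x)=(x,0)$, and (4) holds with $\gamma=1$. Let each algorithm, with its own $\varphi$, take the step

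$$
z^+=\big(x-\varphi(\|z-\bar z(x)\|),\ 0\big).
$$

Start at $z^0=(w^0,0)$ with $w^0<x^0$, and let $x^k\le\tilde x^{k+1}\le x^{k+1}$. No iterate lies to the right of its solution, so the triangle inequalities in the proof are equalities. If $j\le1$ or $\omega^{\rm in}=0$, then (11b) is an equality too, and **(10) is attained**.

This example and one variant also justify our reading of the original statement.

1. *Radii.* If $\varphi(r_z+r_x^s)>r_z$, then one step from an error $r_z$, after a parameter increase of $r_x^s$, gives an error larger than $r_z$. So the last condition in (13) is needed to preserve the bound $r_z$.

2. *Initial point.* Suppose that $\|e^0\|+d^0>\hat r_z$, so that the first step starts outside the ball of Assumption 4. Redefine the inner algorithm to leave points outside this ball fixed, and the outer algorithm to send them far away. Assumption 4 still holds. However, $\|e^1\|$ can be made arbitrarily large while the right side of (10) stays fixed.

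3. *Counting.* Let $\kappa=\frac12$ and $\omega=0$ for both algorithms, and keep the parameter constant. Each step halves the error, and (10) claims a factor $2^{-(j+2)}$. So $j$ must count the inner steps after the first.

4. *Uniformity.* Take instead $g(w)=\exp(w)$ and $X=(0,\infty)$, so that $\bar z(x)=(\log x,0)$ and Assumption 2 holds. Use the step $z^+=\frac12(z+\bar z(x))$, with $\kappa=\frac12$ and $\omega=0$. For $e^0=0$, $\tilde x^1=x^0$ and $x^1=x^0+p$ with $p>0$, inequality (10) says $\log(1+p/x^0)\le\gamma p$. For fixed $\gamma$ and $p$ this fails as $x^0\to0$. So pointwise strong regularity alone does not give (10) with constants valid on all of $X$.

## 6. CONCLUSION

For strongly regular problems, locally Q-linearly convergent algorithms and a good initial point, the condition $\varphi(R)+\gamma r_x^s\le R$ keeps every step of the AS-RTI in the region of convergence. The contraction estimate of Nurkanović et al. (2020) then follows from three inequalities and one identity. The same argument bounds the numerical error, and it never refers to the active set.
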